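\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Optimal Feedforward-Feedback Control through Impacts\\ for Partially Observable Systems with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walking, hopping and hitting require a change of command at an impact whose exact time is sensed only afterwards. Methods that combine trajectory optimization with a Kalman filter predict that noise of amplitude $\eps$ adds a cost of order $\eps^2$. Here, we show that impacts can invalidate this prediction at leading order, and we determine what replaces it. We consider nonlinear control-affine systems with unconstrained inputs, quadratic effort, finitely many transversal impacts, a sensed signal that is continuous through impact, and a unique, regular noise-free optimum. Over all causal policies, the minimal expected cost exceeds the noise-free cost by $\eps\Lambda+o(\eps)$, where $\Lambda$ is the value of a limit problem with one decision per impact. For a single impact of uncertain timing at which the noise-free command jumps, $\Lambda$ is positive and explicit. The optimal command then mixes the pre- and post-impact commands according to the probability that the impact has occurred. An abrupt switch multiplies the excess cost by at least $\sqrt2$, and the limiting post-impact belief is not Gaussian. If, in addition, only lagged positions are sensed, we solve the single-impact problem up to $o(\eps^2)$. The optimal feedforward plan is given by a deterministic problem that penalizes the standard deviation of the impact time. In a solvable example, it contains an anticipatory co-contraction of order $\eps$.
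\end{abstract}

\section*{Introduction}

Many movements are organized around an impact. The command that is appropriate just before the collision may be inappropriate just after it, and the time of the collision is uncertain because neither the limb nor the ground is perfectly located. Sensory latency prevents the controller from simply reacting to the event. It has to change its command on the basis of a forecast, and it may prepare the movement so as to make this forecast more reliable.

For smooth dynamics, Berret and Jean \cite{BJ} recently proposed to choose the feedforward plan by minimizing its deterministic cost plus the cost of the Linear-Quadratic-Gaussian (LQG) problem linearized around it. Their simulations produce muscle co-contraction, and they name tasks with contacts as an open direction. Their optimization is restricted to affine policies, and the supporting estimates \cite{Leparoux} concern moments rather than the distance to the true optimum. Optimality results are classical for smooth, fully observed systems with noise of amplitude $\eps$, whose value expands in powers of $\eps^2$ \cite{Fleming,Mohamed}. For systems with impacts, the standard tool is the saltation matrix, which carries covariances across the event. It underlies hybrid Kalman filters \cite{Kong,Payne} and hybrid covariance steering \cite{Yu}; see \cite{Khan} for a fluctuation analysis of impulsive systems. Costs computed from such covariances are again of order $\eps^2$, but they leave out the short interval in which the controller does not know whether the impact has happened. Roboticists treat this interval by extending reference trajectories \cite{Saccon}, projecting feedback errors \cite{Yang} or estimating contact probabilities \cite{Bledt}, and they gain robustness from time-based motions and adapted impedance \cite{Seyfarth,Ponton}. To our knowledge, the minimal expected cost over all causal policies has not been determined in this setting, even at leading order.

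Here we determine it in the small-noise limit, for transversal impacts along a unique and regular noise-free optimum, when the sensed signal does not jump at impact. No form is imposed on the policy. The interval of doubt lasts a time of order $\eps$, and its cost dominates the whole LQG cost whenever the command has to jump at an uncertain time. We identify this cost for any finite number of impacts and compute it for a single impact. For a single impact with lagged position sensing, we then obtain a deterministic planning problem, in the spirit of \cite{BJ}, and a policy that is optimal among all causal policies up to $o(\eps^2)$.

\section*{Results}

\subsection*{Partially observable stochastic optimal control with impacts}

\paragraph*{Problem formulation and hypotheses}
The movement goes through phases $j=0,\dots,N$. In phase $j$, the state $x_t\in\R^n$ obeys
\begin{equation}\label{eq:sde}
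dx_t=f_j(x_t,u_t)\,dt+\eps G_j(x_t)\,dw_t,\qquad f_j(x,u)=a_j(x)+B_j(x)u,\qquad x_0=m_0+\eps\xi .
\end{equation}
Phase $j-1$ ends at the first time $\tau_j$ at which the gap $h_j(x_t)$ is nonpositive. The state is then replaced by $\Gamma_j(x_{\tau_j-})$. We write $j(t)$ for the current phase. Time and unknown ground heights can be included in the state. The observation is
\begin{equation}\label{eq:obs}
dy_t=g(x_t)\,dt+\eps\,dv_t,\qquad y_0=0,
\end{equation}
a constant invertible noise matrix being absorbed in $g$. The Wiener processes $w,v$ and the centered Gaussian vector $\xi$, of covariance $P_0\ge0$, are independent.

A control is \emph{admissible} if it is a progressively measurable functional of $y$ with square-integrable paths. As usual, the law of the controlled system is defined by Girsanov's theorem from a measure under which $y/\eps$ is a Wiener process independent of $(\xi,w)$ \cite{FP}. With $|u|_R^2=u^\top Ru$ and $R$ positive definite, we study
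\[
\V^\eps=\inf_{u\text{ admissible}}\JJ^\eps(u),\qquad \JJ^\eps(u)=\E[J(u)],\qquad
J(u)=\psi_{j(T)}(x_T)+\int_0^T\big(\ell_{j(t)}(t,x_t)+|u_t|_R^2\big)dt .
\]
The $L^2$ norm built on $|\cdot|_R$ is denoted by $\|\cdot\|$. We make three hypotheses.

\begin{itemize}
\item[(H1)] The maps $a_j,B_j,G_j,g,\ell_j,\psi_j$ are smooth and bounded with all their derivatives, as happens after a cut-off outside a large ball. The maps $h_j,\Gamma_j$ are smooth with bounded derivatives of every positive order.

\item[(H2)] Controls and noise do not act directly on the gap:
$\nabla h_j^\top B_{j-1}=0$, $\nabla h_j^\top G_{j-1}=0$ and $\tr(G_{j-1}^\top\nabla^2h_jG_{j-1})=0$. The gap therefore closes at the speed $c_j(x)=-\nabla h_j^\top a_{j-1}$. The sensed signal does not jump: $g\circ\Gamma_j=g$.

\item[(H3)] The noise-free problem has a unique minimizer $(m,u^\circ)$, of cost $\V^0$, even if grazing contacts may be either taken or ignored. This means that competitors need only satisfy $h_j\ge0$ before the end of phase $j-1$, and $h_j\le0$ at the $j$th impact if it occurs. The minimizer has $N$ impacts, at times $0=t_0<t_1<\dots<t_N<T$, with
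\[
h_j(m(t))>0\ \text{ on }[t_{j-1},t_j),\qquad c_j^\circ:=c_j(m(t_j-))>0 .
\]
It lies in a smooth field of extremals: near the graph of its $j$th closed arc there is a smooth function $V_j(t,x)$ such that
\[
\partial_tV_j+\min_u\big(\nabla V_j^\top f_j+\ell_j+|u|_R^2\big)=0,\qquad V_{j-1}=V_j\circ\Gamma_j\text{ on }\{h_j=0\},\qquad V_N(T,\cdot)=\psi_N,
\]
and $u^\circ(t)=k_j(t,m(t))$, where $k_j=-\frac12R^{-1}B_j^\top\nabla V_j$.
\end{itemize}

The first part of (H2) holds for mechanical systems whose gaps depend only on positions. The second part holds in the latency model of \cite{BJ}, where the observed variables are low-pass filtered copies of the physical ones. Hypothesis (H3) is the usual setting of neighboring optimal control \cite{Bryson}. We extend the $V_j$ to smooth functions with compact support.

We write $m_j^\pm=m(t_j\pm)$, $u_j^\pm=u^\circ(t_j\pm)$ and $n_j=\nabla h_j(m_j^-)$. With $\Gamma_j'$ the Jacobian of $\Gamma_j$ at $m_j^-$, set
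\begin{gather*}
\Delta_j=u_j^+-u_j^-,\qquad M_j=\Gamma_j'B_{j-1}(m_j^-)-B_j(m_j^+),\\
\Xi_j=\Gamma_j'+\big(\Gamma_j'f_{j-1}(m_j^-,u_j^-)-f_j(m_j^+,u_j^-)\big)n_j^\top/c_j^\circ .
\end{gather*}
Thus $\Xi_j$ is the saltation matrix for a frozen command, and $M_j$ compares the effect of a brief input given just before the impact with that of the same input given just after. The columns of $B_{j-1}$ are tangent to $\{h_j=0\}$. Differentiating $V_{j-1}=V_j\circ\Gamma_j$ along them gives
\begin{equation}\label{eq:jump}
2R\Delta_j=M_j^\top\nabla V_j(t_j,m_j^+).
\end{equation}

\paragraph*{The first-order cost of noise}
Let $A=\partial_xf_j$, $C=\partial_xg$ and $G=G_j$ be evaluated along $(m,u^\circ)$. The \emph{limit problem} is the following. Between the times $t_j$,
\begin{equation}\label{eq:lim1}
dX_t=A(t)X_t\,dt+G(t)\,dw_t,\qquad dY_t=C(t)X_t\,dt+dv_t,\qquad X_0=\xi .
\end{equation}
At time $t_j$, the controller chooses a \emph{profile} $U_j(s)=\Delta_j\one_{s\ge0}+W_j(s)$, where $W_j\in L^2(\R)$ is a measurable function of $Y$ on $[0,t_j]$. The state then jumps according to
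\begin{equation}\label{eq:lim2}
\theta_j=n_j^\top X_{t_j-}/c_j^\circ,\qquad X_{t_j}=\Xi_jX_{t_j-}+M_j\int_0^{\theta_j}U_j(s)\,ds .
\end{equation}
Here $s$ is time near the impact, magnified by $1/\eps$, and $\theta_j$ is the impact time on that scale. The value of the limit problem is
\begin{equation}\label{eq:lim3}
\Lambda=\inf\E[Z],\qquad Z=\sum_{j=1}^NZ_j,\qquad Z_j=\int_\R\big|U_j(s)-\Delta_j\one_{s\ge\theta_j}\big|_R^2\,ds .
\end{equation}
Finally, set $\sigma_j=(n_j^\top P(t_j)n_j)^{1/2}/c_j^\circ$, where $P$ solves
\begin{equation}\label{eq:ricc}
\dot P=AP+PA^\top-PC^\top CP+GG^\top
\end{equation}
on $[t_{j-1},t_j]$, starting from $P_0$ if $j=1$ and from $0$ otherwise.

\begin{thm}\label{th:first}
Under (H1)--(H3), as $\eps\to0$,
\[
\V^\eps=\V^0+\eps\Lambda+o(\eps),\qquad\text{and}\qquad \frac1{\sqrt\pi}\sum_{j=1}^N|\Delta_j|_R^2\,\sigma_j\le\Lambda<\infty .
\]
The lower bound on $\Lambda$ is an equality when $N=1$. If all the $\Delta_j$ vanish, then $\V^\eps=\V^0+O(\eps^2)$.
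\end{thm}

The limit problem also describes the controls that achieve this value. Given a control $u$, let $\bar x$ be the trajectory of the noise-free system started at $m_0$ and driven by the same input, and let $\bar\tau_j$ be its impact times. The controller can compute both. Define
\[
Y^u_t=\frac1\eps\Big(y_t-\int_0^tg(\bar x_{t'})\,dt'\Big),\qquad U_j^u(s)=u_{\bar\tau_j+\eps s}-u_j^-\quad\text{for }|s|\le\eps^{-1/4}.
\]
We put $U^u_j(s)=\Delta_j\one_{s\ge0}$ for the other values of $s$, and for all $s$ if $\bar\tau_j$ is not within $\eps^{1/3}$ of $t_j$. When $N=1$ we drop the index of the impact. The standard normal distribution function is denoted by $\Phi$.

\begin{thm}\label{th:profile}
Assume (H1)--(H3), $N=1$ and $\sigma>0$. Let $\hat\theta$ be the Kalman estimate of $\theta$ from $Y$ on $[0,t_1]$. The unique optimal profile is
\[
U^*(s)=\Delta\,\Phi\big((s-\hat\theta)/\sigma\big).
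\]
Moreover, for admissible controls $u=u^\eps$:
\begin{enumerate}[label=(\roman*)]
\item If $\JJ^\eps(u)=\V^\eps+o(\eps)$, then $\|U^u-U^*\|\to0$ in probability, where $\hat\theta$ is computed from $Y^u$.
\item If $u$ switches abruptly, that is, $\|U^u-\Delta\one_{\cdot\ge s_\eps}\|\to0$ in probability for some random $s_\eps$, then $\JJ^\eps(u)\ge\V^0+\sqrt2\,\eps\Lambda-o(\eps)$.
\item If $\Delta\ne0$, then under $U^*$ the law of $X_{t_1}$ given $Y$ on $[0,t_1]$ is not Gaussian.
\end{enumerate}
\end{thm}

In words, the command should move from $u^-$ to $u^+$ in proportion to the probability that the impact has occurred. By (iii), no Gaussian update across the impact describes the resulting belief, however small the noise.

\paragraph*{Optimal feedforward plan}
The effect of uncertainty on the plan appears at the next order. We take $N=1$ and add one hypothesis.
\begin{itemize}
\item[(H4)] Near $m^-$ in phase $0$ and near $m^+$ in phase $1$, the sensed signal satisfies $d\,g(x_t)=\varphi(x_t)\,dt+\eps G^zdw_t$, for one constant matrix $G^z$ and one smooth map $\varphi$ with $\varphi\circ\Gamma=\varphi$.
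\end{itemize}
This holds when $g(x)=z$ and $z$ follows the positions $q$ with a lag $\rho$, that is, $dz=\rho^{-1}(q-z)\,dt+\eps G^zdw$. Both tasks simulated in \cite{BJ} use such sensors.

Put $\Delta(t,x)=k_1(t,\Gamma(x))-k_0(t,x)$ and
\[
\lambda(t,x,P)=\frac{|\Delta(t,x)|_R^2}{\sqrt\pi}\,\frac{\big(\nabla h(x)^\top P\,\nabla h(x)\big)^{1/2}}{c(x)} .
\]
For an open-loop control $u^\ol$, let $m^\ol$ be the noise-free trajectory, $\tau^\ol$ its impact time, $J(u^\ol)$ its cost, and $P^\ol$ the solution of \eqref{eq:ricc} along $(m^\ol,u^\ol)$ started at $P_0$. The \emph{planning problem} is to minimize, in a small fixed $L^2$ ball around $u^\circ$,
\begin{equation}\label{eq:plan}
\mathcal J^\eps(u^\ol)=J(u^\ol)+\eps\,\lambda\big(\tau^\ol,m^\ol(\tau^\ol-),P^\ol(\tau^\ol)\big).
\end{equation}

To describe its solution, start the mean and Riccati equations from $(t,x,P)$, apply the feedback $k_0$, and let $\mathcal W(t,x,P)$ be the value of $\lambda$ at the impact. If $\sigma>0$, this function is smooth near the noise-free optimum. With $B^i$ the $i$th column of $B_0$, define along that optimum
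\begin{equation}\label{eq:gamma}
\gamma_i(t)=\nabla_x\mathcal W^\top B^i+2\,\tr\big(\nabla_P\mathcal W\;\partial_xB^i\,P\big),\qquad \nu^*(t)=-\tfrac12R^{-1}\gamma(t)\,\one_{t\le t_1}.
\end{equation}
In the policy below, pre-impact arcs are prolonged in phase $0$ beyond their impact time. We use the gain $L(t)=\partial_xk_0(t,m(t))$ and the filter linearized along $m$,
\[
d\hat x_t=f_0(\hat x_t,u_t)\,dt+P(t)C(t)^\top\big(dy_t-g(\hat x_t)\,dt\big),\qquad \hat x_0=m_0 .
\]

\begin{thm}\label{th:second}
Assume (H1)--(H4), $N=1$ and $\sigma>0$. There is a constant $\Lambda_2$ such that
\[
\V^\eps=\V^0+\eps\Lambda+\eps^2\Lambda_2+o(\eps^2),
\]
and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item A plan minimizes $\mathcal J^\eps$ up to $o(\eps^2)$ if and only if $u^\ol=k_j(t,m^\ol)+\eps\nu^*+o(\eps)$ in $L^2$, where $j$ is the phase of $m^\ol$.
\item Take the plan $u^\ol=k_0(t,m^\ol)+\eps\nu^*$ and apply, until time $\bar\tau+\eps\log^2(1/\eps)$, the policy
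\begin{equation}\label{eq:policy}
u_t=u^\ol(t)+L(t)\big(\hat x_t-m^\ol(t)\big)+\Delta\,\Phi\Big(-\frac{h(\hat x_t)}{\eps\,c^\circ\sigma}\Big),
\end{equation}
clipped at a fixed large level. It can be continued afterwards so that its cost is $\V^\eps+o(\eps^2)$.
\item If the noise-free plan $(m,u^\circ)$ is used in \eqref{eq:policy} instead, the cost with the best continuation is $\V^\eps+\eps^2\|\nu^*\|^2+o(\eps^2)$.
\item For every family of admissible controls of cost $\V^\eps+o(\eps^2)$ and every $t'<t_1$, we have $\eps^{-1}\big(u_t-k_0(t,\hat x_t)\big)\to\nu^*$ in $L^2([0,t'])$, in probability.
\end{enumerate}
\end{thm}

The proofs are given in Methods. The first two terms of \eqref{eq:policy} have the feedforward-feedback form of \cite{BJ}, and the third is the mixture of Theorem~\ref{th:profile}. The continuation in (ii) approximates a linear feedback on the conditional mean of the limit system. By (iii), when $\nu^*\neq0$, ignoring timing uncertainty during planning causes a loss of the same order as the LQG cost itself.

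\subsection*{Application to sensorimotor control}

\paragraph*{Which impacts are costly}
By \eqref{eq:jump}, the command can jump only if $M_j\ne0$. Consider a torque-driven rigid body with inertia matrix $\mathcal M(q)$ and actuation matrix $S(q)$. Let $\Pi_j$ be the $\mathcal M$-orthogonal projection onto the velocities allowed in phase $j$. The velocity block of $B_j$ is $\Pi_j\mathcal M^{-1}S$. For a plastic impact, the velocity block of $M_j$ is therefore
\[
\Pi_j(\Pi_{j-1}-I)\mathcal M^{-1}S .
\]
It vanishes when the impact only adds constraints, as in a landing. It need not vanish when one support is exchanged for another, as in walking, and $M_j$ need not vanish at a rebound. Finally, $M_j=0$ if the command acts only through activation variables whose values and dynamics are unaffected by the impact. The first-order cost thus concerns actuators that are fast compared with the uncertainty on the impact time.

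\paragraph*{Rebound on uncertain ground}
A unit mass starts at rest at height $q=t_1^2/2$, with $t_1<T$. The ground level $q_g$ is centered Gaussian with standard deviation $\eps s_g>0$. The gap is $h=q-q_g$, and the impact reverses $\dot q$. Before the impact,
\[
d\dot q=\big(u_1-u_2\tanh(\dot q+t)\big)dt+\eps s_m\,dw .
\]
Here $u_1$ is a net force, and $u_2$ is a co-contraction that adds viscosity around the planned velocity $-t$. After the impact, the term in $u_2$ is absent. We take $R=I$, $\ell_0=\tanh^2(\dot q+t)$ and $\ell_1=0$, and we reward final speed by $\psi_0=2\dot q$ and $\psi_1=-2\dot q$. These weights are chosen to give closed formulas.

The hypotheses hold whether $q$ is sensed through a lag or not at all (see Methods). The noise-free optimum has $u_1=-1$ before the impact, $u_1=1$ after it, and $u_2=0$. Without sensing,
\begin{equation}\label{eq:example}
\Lambda=\frac{4\varsigma}{\sqrt\pi\,t_1},\qquad
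\nu^*_2(t)=\frac{\Lambda s_m^2}{4\varsigma^2}\,t\,(t_1-t)(2t_1-t),\qquad\text{where }\varsigma^2=s_g^2+\frac{s_m^2t_1^3}{3}.
\end{equation}
In the presence of motor noise, the optimal plan thus contains a co-contraction $\eps\nu_2^*$ that rises and falls before the impact. It is proportional to the amplitude of the noise rather than to its variance. If $s_m=0$, then $\nu_1^*(t)=-\Lambda t/(2t_1^2)$: the plan approaches the ground faster, which turns a given uncertainty in height into a smaller uncertainty in time.

\section*{Discussion}

Under (H1)--(H3), a command that must jump at an uncertain impact makes noise costly at first order, for every causal policy. The cost is created during a vanishing interval, which is why propagating a covariance through a saltation matrix misses it. For a single impact satisfying (H4), the principle of \cite{BJ}, to plan with the estimation error as part of the state, remains valid and becomes an optimality theorem. The quantity to penalize is the standard deviation of the impact time, weighted by the squared jump of the command.

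The results also make testable predictions. The transition between the two commands should last as long as the uncertainty on the impact time, $\eps\sigma$. It should therefore lengthen when vision of the ground is degraded and shorten when the approach is faster.

Several questions remain open. For $N\ge2$, the profile at one impact influences the timing of the next through \eqref{eq:lim2}, and we have not solved the limit problem in closed form or obtained the second order. Our analysis excludes input bounds, grazing or simultaneous impacts, and sensors that register the impact without lag. An activation time comparable to $\eps\sigma$ should interpolate between the orders $\eps$ and $\eps^2$, and this regime may be the most relevant one for muscles.

\section*{Methods}

An event or a quantity is \emph{negligible} if its probability or its size is $O(\eps^k)$ for every $k$. The symbols $O_P$ and $o_P$ refer to bounds in probability, and $\lesssim$ hides a constant independent of $\eps$. We write
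\[
\kappa_t=k_{j(t)}(t,x_t),\qquad D=\|u-\kappa\|^2,\qquad
\cE_t[b,Y]=\exp\Big(\int_0^tb^\top dY-\frac12\int_0^t|b|^2dt'\Big).
\]

\paragraph*{Reduction to an estimation problem}
We first record a pathwise stability property. Replace the noise integral in \eqref{eq:sde} by any continuous function, and let $\vartheta$ be the sum of its uniform norm and $|x_0-m_0|$. Prolong each arc of $m$ slightly with the feedback $k_j$. Gronwall's lemma on each arc and transversality at each impact give the following.
\begin{itemize}
\item[(S)] Suppose that $\vartheta+\min(\|u-u^\circ\|_{L^1},\|u-\kappa\|_{L^1})$ is small. Then all $N$ impacts occur. Both $L^1$ norms, and the distances of the arcs and impact times from those of $m$, are at most a constant times this quantity. If $u$ is also bounded, then $\tau_j-\bar\tau_j=O(\vartheta)$, and $x-\bar x=O(\vartheta)$ whenever both are in the same phase.
\end{itemize}
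For the actual noise, $\vartheta/\eps$ has Gaussian tails uniformly in $u$, because the $G_j$ are bounded.

\begin{lem}\label{le:red}
There is $\delta_0>0$ such that, uniformly over admissible controls,
\[
\JJ^\eps(u)\ge\V^0+\E[D\wedge\delta_0]+\eps^2\E[I]+O(\eps^3),
\]
where $I=\frac12\tr(\nabla^2V_0(0,m_0)P_0)+\frac12\int_0^T\tr(G_{j(t)}^\top\nabla^2V_{j(t)}G_{j(t)})(t,x_t)\,dt$. Equality holds for uniformly bounded controls such that $\{D>\delta_0\}$ is negligible. The variable $I$ is bounded, and $\E[I]$ tends to a fixed constant $I_0$ whenever $D\to0$ in probability.
\end{lem}

\begin{proof}
Call a path \emph{close} if it has $N$ impacts and its arcs lie in small neighborhoods of those of $m$, where the identities of (H3) hold. Along a close path, $V_{j(t)}(t,x_t)$ does not jump. It\^o's formula and completion of the square give
\begin{equation}\label{eq:verif}
J(u)=V_0(0,x_0)+D+\eps\int_0^T\nabla V_j^\top G_j\,dw+\frac{\eps^2}2\int_0^T\tr(G_j^\top\nabla^2V_jG_j)\,dt,\qquad j=j(t).
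\end{equation}

We claim that, for small $\delta_0$, every path with $\vartheta\le\delta_0$ and $J\le\V^0+2\delta_0$ is close. Otherwise, take paths that are not close, with $\vartheta\to0$ and $\limsup J\le\V^0$. Their controls are bounded in $L^2$. Along a subsequence, the number of impacts is constant, the impact times converge, the controls converge weakly and the arcs converge uniformly. Since $f_j$ is affine in $u$, the limit is a competitor in the sense of (H3), of cost at most $\V^0$. It is therefore $m$, a contradiction.

Outside a negligible event, $\vartheta$ and the stochastic integral term of \eqref{eq:verif} are at most $\sqrt\eps$. There, whether the path is close or not, $J$ is at least the right-hand side of \eqref{eq:verif} with $D\wedge\delta_0$ in place of $D$. Since $J$ is bounded below, taking expectations gives the inequality. After decreasing $\delta_0$, (S) shows that paths with $\vartheta\le\delta_0$ and $D\le\delta_0$ are close. This gives the equality case, and (S) also gives the convergence of $\E[I]$.
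\end{proof}

\paragraph*{Behavior near an impact}

\begin{lem}\label{le:blow}
Let $u=u^\eps$ satisfy $D=O_P(\eps)$. Let $X,\theta_j,Z$ be given by \eqref{eq:lim1}--\eqref{eq:lim3} with the profiles $U_j^u$ and the same $(\xi,w)$. Put $d=(x-\bar x)/\eps$ and $\tilde g=(g(x)-g(\bar x))/\eps$. Then the following hold in probability.
\begin{enumerate}[label=(\alph*)]
\item $X$ is bounded, and $d-X\to0$ uniformly on compact sets avoiding the $t_j$, $j\ge1$.
\item $\tilde g$ is bounded, and $\tilde g-CX\to0$ in $L^2([0,T])$.
\item $D/\eps\ge Z+o_P(1)$, with equality if $u=k_j(t,\bar x)$, in the phase $j$ of $\bar x$, outside the windows $|t-\bar\tau_j|\le\eps^{3/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
By (S), $\|u-u^\circ\|_{L^1}=O_P(\sqrt\eps)$, and the arcs and impact times of $x$ and $\bar x$ are within $O_P(\sqrt\eps)$ of those of $m$. For every interval $\mathcal I$ we have $\int_{\mathcal I}|u|\lesssim|\mathcal I|+\sqrt{D|\mathcal I|}$. Hence, apart from jumps, both trajectories move by $O_P(\eps)$ in a time $O_P(\eps)$.

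While $x$ and $\bar x$ are in the same phase, $d$ solves a linear equation. Its matrix tends to $A$ in $L^1$, and its forcing term $\int G_j(x)\,dw$ tends uniformly to $\int G\,dw$. By induction on $j$, it remains to pass through one impact, whose index we drop.

At time $\tau\wedge\bar\tau$, let $d^-=X_{t_j-}+o_P(1)$ be the value of $d$ just before the jump. One gap vanishes. The other is $\eps|n^\top d^-|+o_P(\eps)$ and closes at the speed $c^\circ+o_P(1)$. Hence $\tau-\bar\tau=\eps\theta+o_P(\eps)$. The noise accumulated between these two times is $o_P(\eps)$. Expanding $\Gamma$, we find for either order of the two impacts that
\[
d_{\tau\vee\bar\tau}=\Gamma'd^-+\frac1\eps\int_{\bar\tau}^{\tau}\big(\Gamma'f_{j-1}(m^-,u_t)-f_j(m^+,u_t)\big)dt+o_P(1).
\]
The integral is oriented and is $O_P(\eps)$. Substituting $u_{\bar\tau+\eps s}=u^-+U^u(s)$ gives \eqref{eq:lim2} up to $o_P(1)$. This proves (a). Since $g\circ\Gamma=g$, the process $\tilde g$ is also $O_P(1)$ between $\tau$ and $\bar\tau$, and (b) follows.

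In the window, $\kappa_t=u^-+\Delta\one_{t\ge\tau}+O_P(\sqrt\eps)$. In the variable $s$, this error has squared $L^2$ norm $O_P(\eps^{3/4})$. The window therefore contributes $\eps(Z_j+o_P(1))$ to $D$. Outside the windows, $\kappa-k_j(t,\bar x)=O_P(\eps)$. This proves (c).
\end{proof}

We pass to the limit by comparing likelihoods, as in the theory of limit experiments \cite{vdV}. By Girsanov's theorem, the law of the controlled system is $\PP=\cE_T[\tilde g,Y^u]\,\QQ$. Under $\QQ$, the process $Y^u$ is a Wiener process in the filtration of $y$, and $y$ is independent of $(\xi,w)$. We shall use the following fact.
\begin{itemize}
\item[(T)] If the ratio of two probability densities tends to $1$ in probability under one of them, their total variation distance tends to $0$.
\end{itemize}
Indeed, this distance is the expectation of $(1-\text{ratio})_+$ under the density in the denominator. Under all the measures used below, $(\xi,w)$ keeps its law. So does $\cS_0=1+|\xi|+\sup_t|\int_0^tG\,dw|$, which has Gaussian tails.

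\paragraph*{Proofs of the first-order results}

\begin{proof}[Proof of Theorem~\ref{th:first}]
\emph{Truncation.} Given profiles and $\beta\ge1$, replace $W_j$ by $0$ from the first index with $\|W_j\|^2>\beta$ onwards. Let $\Omega$ be the event that such an index exists, and mark the truncated objects with a prime. Since $|\int_0^\theta U_j'|\lesssim|\theta|+\sqrt{\beta|\theta|}$, induction on $j$ gives $\sup|X'|\lesssim\cS_0\beta^{1-2^{-N}}$. Hence, with constants independent of $\beta$,
\begin{equation}\label{eq:trunc}
Z'\lesssim\beta\cS_0,\qquad Z'-Z\lesssim\cS_0\,\beta^{1-2^{-N}}\one_\Omega .
\end{equation}
At the first truncated index, $\beta<\|W_j\|^2\lesssim Z_j+|\theta_j'|$. Suppose that $Z$ is bounded, up to $o_P(1)$, by a variable of bounded mean. Markov's inequality and the tails of $\cS_0$ then give $\PP(\Omega)\lesssim1/\beta+o(1)$. By H\"older's inequality, the last term of \eqref{eq:trunc} has mean $O(\beta^{-2^{-N-1}})+o(1)$.

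\emph{Lower bound.} It is enough to consider controls of cost at most $\V^0+O(\eps)$. Lemma~\ref{le:red} gives $\E[D\wedge\delta_0]=O(\eps)$, so Lemma~\ref{le:blow} applies. Truncate the profiles $U_j^u$. For fixed $\beta$ the variables $Z'$ are uniformly integrable, whence
\begin{equation}\label{eq:low}
\E[Z']\le\eps^{-1}\E[D\wedge\delta_0]+O(\beta^{-2^{-N-1}})+o(1).
\end{equation}

The profile $U_j'$ depends on $y$ up to time $t_j+\eta$, where $\eta=2\eps^{1/3}$. To restore causality, let $Y'$ have the increments of an independent Wiener process on the intervals $[t_j,t_j+\eta]$, and those of $Y^u$ elsewhere. Use the filtration of $(y,Y')$, modified so that $y$ on $[t_j,t_j+\eta]$ is revealed at time $t_j$. Under $\QQ$, this filtration is independent of $(\xi,w)$, the process $Y'$ is a Wiener process in it, and $U_j'$ is known at $t_j$.

The conditional law of $U'_j$, given $Y'$ and the earlier profiles, thus depends on $Y'$ only through its restriction to $[0,t_j]$. The profiles can therefore be realized as causal functions of $Y'$ and of independent uniform variables. Under $\PP'=\cE_T[CX',Y']\,\QQ$, we obtain the limit system with a randomized strategy. This is a probability measure because $X'$ is bounded given $(\xi,w)$. Conditioning on the uniform variables gives $\E'[Z']\ge\Lambda$.

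Let $t^*$ be the time $t_j$ of the first truncation, or $T$ if there is none. The variable $Z'$ is determined by $(\xi,w)$ and the information available at $t^*$. By optional stopping, its two expectations can be computed with the densities $\cE_{(t^*+\eta)\wedge T}[\tilde g,Y^u]$ and $\cE_{t^*}[CX',Y']$. Their ratio tends to $1$ in $\PP$-probability. Indeed, $X'=X$ before $t^*$, Lemma~\ref{le:blow}(b) applies, and the short intervals contribute $o_P(1)$. By (T) and \eqref{eq:trunc}, $\E[Z']-\E'[Z']\to0$. Letting $\eps\to0$ and then $\beta\to\infty$ in \eqref{eq:low} gives $\V^\eps\ge\V^0+\eps\Lambda-o(\eps)$.

\emph{Upper bound.} The strategy $W=0$ shows that $\Lambda<\infty$. By the truncation estimate, $\Lambda$ is approached by strategies with bounded $\|W_j\|$. Among strategies with a common bound, the cost is continuous for convergence of the $W_j$ in Wiener measure. Indeed, $Z$ and the densities $\cE_T[CX,Y]$ converge in measure, the densities then converge in $L^1$, and $Z\lesssim\cS_0$. We may thus assume that each $W_j$ takes finitely many bounded, compactly supported values and depends on $Y$ only up to a time strictly before $t_j$.

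Given such a strategy, apply the feedback $k_j(t,\bar x_t)$ in the phase $j$ of $\bar x$, and add the pulses $W_j[Y^u]\big((t-\tilde\tau_j)/\eps\big)$. Here $\tilde\tau_j$ is the impact time that $\bar x$ would have without the $j$th pulse. For small $\eps$, this defines recursively a bounded admissible control. A pulse changes $\bar x$ by $O(\eps)$ during a time $O(\eps)$, so (H2) gives $\bar\tau_j-\tilde\tau_j=O(\eps^2)$. Hence $U_j^u$ differs from the prescribed profile by $o(1)$ in $L^2$.

By (S), $D\lesssim\eps+\vartheta$ outside a negligible event, so $D/\eps$ is bounded in $L^2$. Lemma~\ref{le:blow} and (T) show that $\E[D]/\eps$ tends to the cost of the strategy. The equality case of Lemma~\ref{le:red} gives the upper bound.

\emph{Bound on $\Lambda$.} Condition on $Y$ up to $t_j$, and also on $X_{t_{j-1}}$ if $j\ge2$. Then $U_j$ is fixed, and $\theta_j$ is Gaussian with some mean $\hat\theta_j$ and variance $\sigma_j^2$. If $\sigma_j>0$, the identity $\int_\R\Phi(1-\Phi)=1/\sqrt\pi$ shows that the conditional mean of $Z_j$ is
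\begin{equation}\label{eq:crps}
\big\|U_j-\Delta_j\Phi\big((\cdot-\hat\theta_j)/\sigma_j\big)\big\|^2+|\Delta_j|_R^2\,\sigma_j/\sqrt\pi .
\end{equation}
This is the classical decomposition of the continuous ranked probability score \cite{GR}. If $\sigma_j=0$, it holds with a step in place of $\Phi$. It proves the bound, with equality for $N=1$.

Finally, if all $\Delta_j$ vanish, (S) gives $|u^\circ-\kappa|\lesssim\vartheta$ under the control $u^\circ$, outside a negligible event. Lemma~\ref{le:red} then yields $\V^\eps=\V^0+O(\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:profile}]
The form and uniqueness of $U^*$ follow from \eqref{eq:crps}. In the proof of the lower bound, we now have $\E'[Z']=\Lambda+\E'\|U'-U^*\|^2$. The same argument therefore gives, for every fixed $H$,
\[
\eps^{-1}\big(\JJ^\eps(u)-\V^0\big)\ge\Lambda+\E\big[H\wedge\|U^u-U^*\|^2\big]-o(1).
\]
This proves (i). A step at $s_0$ has conditional cost $|\Delta|_R^2\,\E[|\theta-s_0|\mid Y]\ge|\Delta|_R^2\,\sigma\sqrt{2/\pi}=\sqrt2\Lambda$. By \eqref{eq:crps}, its squared distance to $U^*$ is at least $(\sqrt2-1)\Lambda$, which proves (ii).

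For (iii), condition on $Y$ up to $t_1$. By \eqref{eq:jump} and \eqref{eq:lim2}, the variable $\nabla V_1(t_1,m^+)^\top X_{t_1}$ is the sum of a Gaussian variable independent of $\theta$, an affine function of $\theta$, and
\[
2|\Delta|_R^2\int_0^\theta\Phi\big((s-\hat\theta)/\sigma\big)\,ds .
\]
The part that depends on $\theta$ is strictly convex, so it is either bounded below or strictly monotone. It cannot be Gaussian, since a continuous monotone map between Gaussian laws is affine. By Cram\'er's theorem, a sum of two independent variables is Gaussian only if both are.
\end{proof}

\paragraph*{Proof of the second-order result}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Let $\tilde x$ and $r$ be the noisy and noise-free responses to $u$, both continued in phase $0$ without impact. Let $A_t,C_t,G_t,P_t$ be the matrices and the solution of \eqref{eq:ricc} along $(r,u)$. Put $n_t=\nabla h(r_t)$, $\Delta_t=\Delta(t,r_t)$ and $\lambda_t=\lambda(t,r_t,P_t)$.

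\medskip\noindent\emph{Step 1: the planning problem.}
The dynamics of $(r,P)$ are affine in $u$, and $\mathcal W$ is constant along them when $u=k_0$. Hence the derivative of $\mathcal W(t,r_t,P_t)$ is the scalar product of $u_t-k_0(t,r_t)$ with the expression defining $\gamma$ in \eqref{eq:gamma}, evaluated at $(t,r_t,P_t)$. By Gronwall's lemma,
\begin{equation}\label{eq:W}
\lambda_{\bar\tau}=\Lambda+\int_0^{\bar\tau}\gamma(t)^\top\big(u_t-k_0(t,r_t)\big)dt+O\big(\|u-k_0(\cdot,r)\|_{L^1[0,\bar\tau]}^2\big)
\end{equation}
whenever the last norm is small.

For a plan, put $\nu^\ol=u^\ol-k_j(t,m^\ol)$. Then $J(u^\ol)=\V^0+\|\nu^\ol\|^2$ by \eqref{eq:verif}, and $|\tau^\ol-t_1|\lesssim\|\nu^\ol\|$ by (S). Thus
\[
\mathcal J^\eps(u^\ol)=\V^0+\eps\Lambda-\eps^2\|\nu^*\|^2+\|\nu^\ol-\eps\nu^*\|^2+O\big(\eps\|\nu^\ol\|^{3/2}\big).
\]
Near-minimizers therefore satisfy $\|\nu^\ol\|=O(\eps)$, and (i) follows.

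\medskip\noindent\emph{Step 2: a forecast of $\kappa$.}
Define the linearized deviation $e$ and its Kalman estimate $\mu$ by $e_0=\xi$, $\mu_0=0$ and
\[
de=A_te\,dt+G_t\,dw,\qquad
d\mu=A_t\mu\,dt+P_tC_t^\top\big(\eps^{-1}(dy-g(r)\,dt)-C_t\mu\,dt\big).
\]
Let $\varsigma_t=\max\big((n_t^\top P_tn_t)^{1/2},c^\circ\sigma/2\big)$ and
\[
\zeta_t=-\frac{h(r_t)/\eps+n_t^\top\mu_t}{\varsigma_t},\qquad p_t=\Phi(\zeta_t),\qquad
\hat\kappa_t=k_0(t,r_t+\eps\mu_t)+\Delta_tp_t,\qquad \nu=u-\hat\kappa .
\]
Put $l=\log(1/\eps)$ and $\delta=\eps l^2$. Let $T_-$ be the first time at which $h(r_t)\le\delta$, and let $T_+=(\bar\tau+\delta)\wedge T$. Both are stopping times of the observation. Until Step 6, time integrals and norms are taken on $[0,T_+]$.

For fixed $\beta$, let $\mathcal A_\beta$ be the class of controls with $\|\nu\|^2\le\beta\eps$ almost surely. Steps 2 to 5 are uniform over this class. Since $\hat\kappa$ is bounded, so are $\|u\|$ and $P_t$. Let $\cS$ be the sum of $1+|\xi|$ and the uniform norms of $\int G_0(\tilde x)\,dw$, $\int G_t\,dw$ and $\int P_tC_t^\top dv$. It has Gaussian tails. Put
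\[
d=(\tilde x-r)/\eps,\qquad e^{(2)}=(d-e)/\eps .
\]
Gronwall's lemma gives $|d|+|e|\lesssim\cS$. The process $e^{(2)}$ solves a linear equation with matrix $A_t$ and forcing $O((1+|u|)|d|^2)\,dt+O(|d|)\,dw$. By the Burkholder--Davis--Gundy inequality, $\sup|e^{(2)}|$ is bounded in every $L^k$.

The event $\{\cS>l\}$ is negligible. The variables below have moments at most polynomial in $1/\eps$, so we may ignore negligible events, and we work on $\{\cS\le l\}$. Before $T_-$ there is no impact, so $|\mu|\lesssim\cS$ and $p_t$ is negligible. By (S), $r$ stays within $O(\sqrt\eps)$ of $m$. After $T_-$ both gaps close at the speed $c^\circ+o(1)$. Therefore
\[
T_+-T_-\lesssim\delta,\qquad T_-<\tau<T_+,\qquad |\tau-\bar\tau|\lesssim\eps\cS,\qquad|\bar\tau-t_1|\lesssim\sqrt\eps .
\]
On this window $\varsigma_t=(n_t^\top P_tn_t)^{1/2}$, and $x$ and $\tilde x$ move by $O(\delta)$ apart from the jump. Hypothesis (H4) gives
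\begin{equation}\label{eq:blind}
|g(x_t)-g(\tilde x_t)|=\Big|\int_\tau^t\big(\varphi(x)-\varphi(\tilde x)\big)dt'\Big|\lesssim\delta^2,\qquad \tau\le t\le T_+ .
\end{equation}
In particular, $|\mu|\lesssim\cS$ up to $T_+$.

\medskip\noindent\emph{Step 3: comparison with a conditionally Gaussian model.}
We use a change of measure, in the spirit of \cite{Picard}. Let $\tilde\PP$ be the law under which the drift of $y$ is $g(r)+\eps C_te$ up to $T_+$. It is well defined by Novikov's criterion on short intervals. Under $\tilde\PP$, the pair $(e,y)$ solves a linear system whose coefficients are known from the observation. The law of $e_t$ given $y$ on $[0,t]$ is therefore Gaussian with mean $\mu_t$ and covariance $P_t$ \cite[Ch.~12]{LS}. (The matrix $A_t$, which may be unbounded, can first be removed with its fundamental matrix.)

The density of $\tilde\PP$ with respect to $\PP$ is $\cE_{T_+}[-\eps\omega,v]$, where
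\[
\omega=\eps^{-2}\big(g(x)-g(r)-\eps C_te\big),\qquad |\omega|\lesssim|e^{(2)}|+|d|^2+l^4\one_{t\ge\tau}
\]
by \eqref{eq:blind}. Stop this density when $|\omega|$ reaches $\eps^{-1/2}$, and write the result as $1-\eps\Theta$. Then $\Theta$ is bounded in every $L^k$, and $\Theta-\int\omega^\top dv\to0$ in probability. The stopping event is negligible under both laws. Hence, up to a negligible error,
\begin{equation}\label{eq:comp}
\E[F]=\tilde\E[F]+\eps\,\E[\Theta F]
\end{equation}
for every $F$ determined at time $T_+$ whose second moments under both laws are polynomial in $1/\eps$.

Let $\chi_t$ be the indicator of $\{h(r_t)+\eps n_t^\top e_t\le0\}$. Its conditional mean under $\tilde\PP$ is $p_t$, up to a negligible error. By (H2), $n_t^\top e_t$ has derivative $-\nabla c(r_t)^\top e_t$. Thus $\chi_t=\one_{t\ge\tau'}$ for a single time $\tau'$ in the window. Taylor's formula gives
\begin{equation}\label{eq:gap}
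h(\tilde x_t)=h(r_t)+\eps n_t^\top e_t+\eps^2\big(n_t^\top e_t^{(2)}+\tfrac12d_t^\top\nabla^2h(r_t)\,d_t\big)+O(\eps^3\cS^3).
\end{equation}
So $(\tau-\tau')/\eps^2$ is bounded in every $L^k$. Up to $o_P(1)$, it equals the coefficient of $\eps^2$ at $t=\tau$, divided by $c^\circ$.

\medskip\noindent\emph{Step 4: the forecast error is almost orthogonal to $\nu$.}
Define $\alpha_t$ by
\[
\kappa_t-\hat\kappa_t=\eps\alpha_t+\Delta_t(\one_{t\ge\tau}-p_t).
\]
For $t<\tau$, we have $\alpha_t=\partial_xk_0(t,r_t)(e_t-\mu_t)+O(\eps)$ in every $L^k$. For $t=\bar\tau+\eps s\ge\tau$,
\[
\eps\alpha_t=k_1(t,x_t)-k_1(t,\Gamma(r_t))+k_0(t,r_t)-k_0(t,r_t+\eps\mu_t),
\]
so that $|\alpha_t|\lesssim\cS+|s|$. We claim that, up to a negligible error,
\begin{equation}\label{eq:orth}
\E\int\nu^\top R(\kappa-\hat\kappa)\,dt=o(\eps)\,\big(\E\|\nu\|^2\big)^{1/2}.
\end{equation}

First replace $\kappa-\hat\kappa$ by $\eps\,\partial_xk_0\,(e-\mu)+\Delta_t(\chi-p)$. This process has norm $O(\sqrt\delta)$ and is conditionally centered under $\tilde\PP$. By \eqref{eq:comp}, it contributes $O(\eps\sqrt\delta)(\E\|\nu\|^2)^{1/2}$. The error made on $\eps\alpha$ has norm $O(\eps^2+\eps l^2\sqrt\delta)=o(\eps)$.

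It remains to treat $\one_{t\ge\tau}-\chi_t$. By \eqref{eq:gap}, outside a negligible event this difference vanishes unless $t$ is in the window and $|h(r_t)/\eps+n_t^\top e_t|\le\eps^{9/10}$. The latter event has conditional probability $O(\eps^{9/10})$ under $\tilde\PP$. Apply \eqref{eq:comp} to the integral of $|\nu|$ over these times. The contribution is $O(\eps^{9/10}\sqrt\delta)(\E\|\nu\|^2)^{1/2}$, which proves \eqref{eq:orth}.

\medskip\noindent\emph{Step 5: size of the forecast error.}
Call an expectation \emph{settled} if it is bounded on $\mathcal A_\beta$ and converges, whenever $\E\|\nu\|^2=o(\eps)$, to a limit that depends neither on the controls nor on $\beta$.

We recognize settled expectations as follows. The coefficients along $(r,u)$ tend to those along $(m,u^\circ)$. Hence $e$, $d$, $\mu$, $e^{(2)}$, $\Theta$ and $(\tau-\tau')/\eps^2$ differ by $o_P(1)$ from fixed functionals of $(\xi,w,v)$, whose law does not depend on the control. In the variable $s=(t-\bar\tau)/\eps$, the process $\zeta$ tends to $(s-\hat\theta)/\sigma$, and the times $\tau,\tau'$ tend to $\theta$. Here $\theta$ and $\hat\theta$ are the limits of $n^\top e/c^\circ$ and $n^\top\mu/c^\circ$ at the impact. If $\E\|\nu\|^2=o(\eps)$, then $u$ tends to $u^-+U^*(s)$ locally in $L^2(ds)$. Integrating the dynamics then shows that $\alpha$ converges for $s\ne\theta$. Finally, $\one_{t\ge\tau}-p$, $\chi-p$ and $p(1-p)$ have Gaussian decay in $s$ beyond a constant multiple of $\cS$. Integrals in $s$ that contain such a factor therefore converge in probability and are dominated by a polynomial in $\cS$.

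It follows that the terms of $\E\|\kappa-\hat\kappa\|^2$ that contain $\alpha$ are $\eps^2$ times a settled expectation. For the remaining term, use the identity
\begin{equation}\label{eq:split}
(\one_{t\ge\tau}-p)^2=p(1-p)+(1-2p)(\one_{t\ge\tau}-\chi)+(1-2p)(\chi-p).
\end{equation}
Multiply it by $|\Delta_t|_R^2$ and integrate. The second term is an integral between $\tau$ and $\tau'$, so its mean is $\eps^2$ times a settled expectation. The third term gives a variable $F$ with $\tilde\E[F]$ negligible. By \eqref{eq:comp}, its mean is $\eps^2\,\E[\Theta F/\eps]$, and this last expectation is settled.

For the first term, let $\Psi(z)=\sqrt\pi\int_{-\infty}^z\Phi(1-\Phi)$, which increases from $0$ to $1$. On the window, (H2) gives
\[
d\zeta_t=\Big(\frac{c(r_t)}{\eps\varsigma_t}+b_t\Big)dt+\tilde b_t^\top dv_t,
\]
where $|b_t|\lesssim\cS+|\zeta_t|$ and $\tilde b_t=-C_tP_tn_t/\varsigma_t$. Both coefficients converge in the variable $s$. By It\^o's formula,
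\begin{equation}\label{eq:ito}
|\Delta_t|_R^2\,p_t(1-p_t)\,dt=\eps\lambda_t\Big[d\Psi(\zeta_t)-\big(\Psi'(\zeta_t)b_t+\tfrac12\Psi''(\zeta_t)|\tilde b_t|^2\big)dt-\Psi'(\zeta_t)\tilde b_t^\top dv_t\Big].
\end{equation}
The stochastic integral has mean zero once it is stopped when the running value of $\cS$ reaches $l$. The $dt$ term gives $\eps^2$ times a settled expectation. Integration by parts gives, up to a negligible error,
\[
\int_{T_-}^{T_+}\lambda_t\,d\Psi(\zeta_t)=\lambda_{\bar\tau}-\int_{T_-}^{T_+}\dot\lambda_t\big(\Psi(\zeta_t)-\one_{t\ge\bar\tau}\big)dt .
\]
Since $\dot\lambda_t$ is affine in $u_t$, the mean of the last integral is $\eps$ times a settled expectation. We have shown that $\eps^{-2}\big(\E\|\kappa-\hat\kappa\|^2-\eps\,\E[\lambda_{\bar\tau}]\big)$ is settled.

Now insert $u-k_0(t,r)=\nu+(\hat\kappa-k_0(t,r))$ in \eqref{eq:W}. The second summand has $L^1$ norm $O(\eps\cS)$ on $[0,\bar\tau]$, and it contributes $\eps$ times a settled expectation. Also,
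\[
\int_0^{\bar\tau}\gamma^\top\nu\,dt=-2\int\nu^\top R\nu^*\,dt+O(\eps^{1/4}\|\nu\|).
\]
Expanding $\|u-\kappa\|^2=\|\nu-(\kappa-\hat\kappa)\|^2$, using \eqref{eq:orth} and completing the square, we obtain on $\mathcal A_\beta$
\begin{equation}\label{eq:main}
\E\int_0^{T_+}|u-\kappa|_R^2\,dt=\eps\Lambda+\eps^2I_1^\eps+(1+o(1))\,\E\|\nu-\eps\nu^*\|^2 ,
\end{equation}
where $I_1^\eps$ is settled. Let $I_1$ be its limit.

\medskip\noindent\emph{Step 6: lower bound for arbitrary controls.}
It is enough to consider controls of cost at most $\V^0+\eps\Lambda+O(\eps^2)$. Let $T_\beta$ be the first time at which $\int_0^t|\nu|_R^2=\beta\eps$, and let $\Omega_\beta=\{T_\beta<T_+\}$. Let $u'\in\mathcal A_\beta$ follow $u$ until $T_\beta$ and use $\nu'=0$ afterwards. We claim that, under $u'$,
\begin{equation}\label{eq:stop}
\E\int_0^{T_+}\one_{t\ge T_\beta}|\kappa-\hat\kappa|_R^2\,dt\le(2\Lambda+1)\,\eps\,\PP(\Omega_\beta)+o(\eps^2)\le\frac{2\Lambda+1}\beta\,\E\|\nu'\|^2+o(\eps^2).
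\end{equation}
Bound the integrand by $2\eps^2|\alpha|_R^2+2|\Delta_t|_R^2(\one_{t\ge\tau}-p)^2$ and use \eqref{eq:split}. By \eqref{eq:ito}, $\int|\Delta_t|_R^2\,p(1-p)\,dt\le\eps(\Lambda+\frac14)$ outside a negligible event. Since $\one_{t\ge T_\beta}$ is known from the observation, the arguments of Step 5 bound the other terms by $O(\eps^2)\,\PP(\Omega_\beta)^{1/2}$. This is at most $\frac12\eps\,\PP(\Omega_\beta)+O(\eps^3)$, which gives the first inequality. The second holds because $\|\nu'\|^2=\beta\eps$ on $\Omega_\beta$.

Let $D_1=\int_0^{T_\beta\wedge T_+}|u-\kappa|_R^2\,dt$, which has the same law under $u$ and $u'$. For $\beta\ge4(2\Lambda+1)$, subtracting \eqref{eq:stop} from \eqref{eq:main} gives
\begin{equation}\label{eq:D1}
\E[D_1]\ge\eps\Lambda+\eps^2\Big(I_1^\eps-\frac{2(2\Lambda+1)}\beta\|\nu^*\|^2-o(1)\Big)+\frac13\,\E\|\nu'-\eps\nu^*\|^2 .
\end{equation}
Outside a negligible event, $D_1\le\delta_0/2$. Lemma~\ref{le:red} thus gives $\E[D_1]\le\eps\Lambda+O(\eps^2)$. Hence $\E\|\nu'\|^2=O(\eps^2)$, so that $I_1^\eps\to I_1$ and $\PP(\Omega_\beta)\to0$.

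We turn to the cost after the impact. Fix $t''>t_1$, and put $D_2=\int_{t''}^T|u-\kappa|_R^2\,dt$ and $L_1(t)=\partial_xk_1(t,m(t))$. Let $X^*$ be the limit state for the profile $U^*$ computed from $Y^u$. By Theorem~\ref{th:profile}(i) and Lemma~\ref{le:blow},
\[
\kappa_t=k_1(t,\bar x_t)+\eps L_1(t)X_t^*+o_P(\eps)\quad\text{on }[t'',T].
\]
By (T), $\PP$ is within $o(1)$ of $\PP^*=\cE_T[CX^*,Y^u]\,\QQ$ in total variation. Both $X^*$ and this density depend on $y$ only through $Y^u$. By Bayes' formula, the $\PP^*$-law of $X_t^*$ given $y$ on $[0,t]$ is therefore the filter $\pi_t$ of the limit system. For every $H$,
\[
\liminf\eps^{-2}\,\E[D_2\wedge\tfrac{\delta_0}2]\ge\int_{t''}^T\E^*\Big[\inf_a\int\big(H\wedge|a-L_1(t)X|_R^2\big)\,\pi_t(dX)\Big]dt .
\]
As $H\to\infty$, the infimum increases to the variance, because near-minimizers stay bounded and Fatou's lemma applies. As $t''\to t_1$, the right-hand side then tends to
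\[
I_2=\int_{t_1}^T\E^*\big|L_1(t)(X_t^*-\hat X_t^*)\big|_R^2\,dt,\qquad \hat X_t^*=\int X\,\pi_t(dX).
\]
Outside a negligible event, $D\wedge\delta_0\ge D_1+(D_2\wedge\frac{\delta_0}2)$. Using Lemma~\ref{le:red} and letting $\beta\to\infty$, we conclude that
\[
\JJ^\eps(u)\ge\V^0+\eps\Lambda+\eps^2\Lambda_2-o(\eps^2),\qquad \Lambda_2=I_0+I_1+I_2 .
\]
If equality holds up to $o(\eps^2)$, then \eqref{eq:D1} gives $\limsup\eps^{-2}\,\E\|\nu'-\eps\nu^*\|^2=O(1/\beta)$. Since $\nu'=\nu$ outside $\Omega_\beta$, it follows that
\begin{equation}\label{eq:nec}
\|\nu-\eps\nu^*\|_{L^2[0,T_+]}=o_P(\eps).
\end{equation}

\medskip\noindent\emph{Step 7: the policy.}
Consider any control, up to $T_+$ or the first time at which $\int_0^t|\nu|_R^2=\eps^2l^2$. Step 2 applies on this interval. It shows that $u$ is within $O(\delta)$ of the prolonged $u^\circ$ in $L^1$, so that $r-m$ and $P_t-P(t)$ are $O(\delta)$.

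The process $r+\eps\mu$ solves the equation of $\hat x$ with two changes. Its drift has an error $O((1+|u|)\eps^2l^2)$. Its gain has an error $O(\delta)$, which multiplies an innovation of the form $O(\eps l)\,dt+\eps\,dv$. By Gronwall's lemma, outside a negligible event,
\begin{equation}\label{eq:filter}
|\hat x-r-\eps\mu|\le\eps^{7/4}.
\end{equation}

Now take the policy \eqref{eq:policy}. Its first two terms differ from $k_0(t,r+\eps\mu)+\eps\nu^*$ by $O(\eps^{7/4})$. Its third term differs from $\Delta_tp_t$ by $O(\eps^{3/4})$ on the window, and negligibly before it. Thus
\[
\int|\nu-\eps\nu^*|_R^2\,dt\lesssim\eps^{7/2}+\delta\,\eps^{3/2}=o(\eps^2).
\]
In particular, the level $\eps^2l^2$ is not reached before $T_+$. Outside a negligible event, the policy agrees with a control of $\mathcal A_1$. By \eqref{eq:main}, its contribution to $\E[D]$ up to $T_+$ is $\eps\Lambda+\eps^2I_1+o(\eps^2)$.

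After $T_+$, use $u_t=k_1(t,\bar x_t)+\eps a_t$. Here $a$ is bounded, vanishes near $t_1$, and is constant on the intervals of a finite partition, with a value determined by $Y^u$ up to the left endpoint. Such processes approximate $L_1\hat X^*$ in $L^2(dt\otimes\PP^*)$. By (S), $(u-\kappa)/\eps$ is bounded in every $L^k$ after $T_+$. The control is therefore optimal at first order, and the comparison with $\PP^*$ in Step 6 applies. It gives
\[
\eps^{-2}\,\E\int_{T_+}^T|u-\kappa|_R^2\,dt\to\E^*\int_{t_1}^T|a-L_1X^*|_R^2\,dt .
\]
A diagonal choice of $a$ makes this limit equal to $I_2$. The equality case of Lemma~\ref{le:red} now proves the expansion of $\V^\eps$ and (ii).

With the noise-free plan, the same estimates give $\|\nu\|=o(\eps)$ on $[0,T_+]$. Then \eqref{eq:main} has the additional term $\eps^2\|\nu^*\|^2$, while the best continuation still contributes $\eps^2I_2+o(\eps^2)$. This proves (iii). Finally, (iv) follows from \eqref{eq:nec} and \eqref{eq:filter}, since $p_t$ is negligible before $T_-$.
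\end{proof}

\paragraph*{Details for the rebound task}
The functions $V_0=2\dot q-(T-t)$ and $V_1=-2\dot q-(T-t)$ solve the equations of (H3) everywhere, with $V_0=V_1\circ\Gamma$ and $V_j(T,\cdot)=\psi_j$. Every noise-free competitor therefore costs $V_0(0,m_0)+D$. The unique minimizer follows $k_0=(-1,\tanh(\dot q+t))$ and then $k_1=(1,0)$. It has $\dot q=-t$ until the impact at $t_1$, so $c^\circ=t_1$ and $\Delta=(2,0)$.

To meet (H1), cut off the unbounded data at a large radius $\varrho$, keeping $g$ a function of $z$ alone. Competitors of cost at most $\V^0$ then have $\|u\|^2=O(\varrho)$. They stay in a ball of radius $O(\sqrt\varrho)$, where the cut-off is inactive, so (H3) still holds. Also $\sigma>0$, because $q_g$ is not observed before the impact.

Without sensing, $P_{q\dot q}=s_m^2t^2/2$, $P_{\dot q\dot q}=s_m^2t$, and the variance of the gap at $t_1$ is $\varsigma^2$. In the coordinates $(q,\dot q,q_g)$, we have $\nabla_P\mathcal W=\frac{\Lambda}{2\varsigma^2}\,bb^\top$ with $b=(1,t_1-t,-1)$. The second column of $B_0$ vanishes along $m$, and its only relevant derivative is $-1$ in the $(\dot q,\dot q)$ entry. Hence
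\[
\gamma_2(t)=-\frac{\Lambda}{\varsigma^2}(t_1-t)\big(P_{q\dot q}+(t_1-t)P_{\dot q\dot q}\big),
\]
which gives \eqref{eq:example}. If $s_m=0$, the variance of the gap is constant, and the derivative of the impact speed with respect to $\dot q(t)$ is $-t/t_1$. Thus $\gamma_1(t)=\Lambda t/t_1^2$.

\end{document}
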